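# Noisy Copies Hide the Trend Before the Jump: Masking Thresholds for Fused LASSO Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused LASSO additive models, such as FAST, are used to find discontinuities in data. We ask what a shape function shows after an adversary appends $m$ noisy copies of its feature. We study one feature on a uniform grid of $n$ points, with a piecewise smooth signal and Gaussian errors. The copies are made with independent, bounded, symmetric unimodal jitter of width $\sigma$, where $n^{-1/3}\le\sigma\to0$. At the population level the copies receive no weight. In a sample, for a range of fusion parameters, we prove that there are three regimes. If $m\sqrt{\log n}=o(\sqrt{n\sigma^3})$, the shape function is consistent. If $m$ exceeds $\sqrt{n\sigma^3}$ by a power of $n$ and $\log m=o(n\sigma)$, the copies absorb the whole trend and the shape function converges to the *jump part* of the signal. If $\log m$ exceeds an explicit multiple of $n\sigma$, the shape function is constant. Under further conditions on $m$ and the tuning, we also derive an exact asymptotic soft-thresholding law for a single weak jump.

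## 1 Introduction

Piecewise constant additive models (PCAMs) are read one shape function at a time, and a jump in a shape function is often taken as evidence of a policy threshold or of bias. FAST [8] and the fused LASSO additive model [12] fit PCAMs by penalizing the total variation of each shape function. Liu and Mazumder [8] end their paper with a case study in which a nearly linear income effect has an artificial drop. Ten synthetic features correlated with income nearly remove the drop from an explainable boosting machine (EBM) [10], but not from FAST. They observe that this could be used as an attack on a sensitive attribute, and suggest that FAST may be more robust.

We ask how many noisy copies this attack needs against FAST, and what disappears first. The answer is that the trend disappears long before the discontinuity does.

As an example, take $f(x)=x-\frac12\mathbf 1\{x>\frac12\}$, jitter width $\sigma=n^{-1/5}$ and fusion parameter $n^{9/10}$. For large $n$, the shape function with $n^{1/10}$ copies shows the ramp and the drop. With $n^{3/10}$ copies it is flat, drops by $\frac12$, and is flat again. Removing the drop takes $\exp(\Theta(n^{4/5}))$ copies. The fitted values are consistent throughout, so their consistency says nothing about which picture we are looking at.

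**Main Contributions**

All results concern the one-feature model of §2.1.

- We show that the population objective gives the copies no weight, however many there are (Proposition 1).
- We find two masking thresholds in the sample, for fusion parameters in the range (4). The trend is lost at $m=\sqrt{n\sigma^3}\,n^{o(1)}$, and jumps of fixed size are lost at $\log m\asymp n\sigma$. In between, the fit separates the signal into its jump and continuous parts (Proposition 2).
- For a single weak step, at least polynomially many copies and the further conditions (5), we show that the reported jump is the true jump soft-thresholded at $C_\varphi\sqrt{\log m/(n\sigma)}$. The constant is explicit (Proposition 3).
- We show that global minimizers of a suitably tuned group $\ell_0$ objective use no copy, if the signal has a jump and $\log m=o(n\sigma)$ (Proposition 4).

We first motivate the attack and review earlier work. We then set up the problem (§2), and present the thresholds (§3), the soft-thresholding law (§4) and the defense (§5). Proofs are in the appendix.

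### 1.1 Why Noisy Copies?

An adversary who knows the signal can design features that imitate it. Noisy copies require no knowledge of the response or of where the discontinuity lies. They also arise without an adversary, as repeated measurements of one quantity. Given the original feature they carry no information about the response, so any weight that they receive is misattributed.

### 1.2 Existing Results

Dependence between features makes shape functions hard to identify, a problem known as concurvity [1, 14]. Chang et al. [3] show empirically that feature-sparse additive models can move the effect of a sensitive attribute onto correlated features. That study and the case study in [8] are the closest earlier work.

Error bounds are known for total variation regression [5, 11] and its additive version [13]. They do not determine which part of a signal goes to which of many nearly identical features. The irrepresentable condition for LASSO selection [15] asks for a strict margin. Our setting has none, because a slightly blurred trend can have the same total variation as the trend.

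Two ideas behind our analysis appear elsewhere. Random columns in an $\ell_1$ problem absorb noise [9], and spreading fitted noise over many directions reduces its cost [4]. Splitting a signal into a discontinuous part and a smooth part is classical when the two parts have different penalties [2]. Here every feature has the same penalty, and the split is caused by overfitting. We know of no earlier result on this effect or on its thresholds.

## 2 Noisy-Copy Framework

### 2.1 Optimization Problem

We observe
$$x_i=i/n,\qquad y_i=f(x_i)+\varepsilon_i,\qquad z_{ij}=x_i+\sigma\xi_{ij},\qquad i\in[n],\ j\in[m].$$
The $\varepsilon_i$ are standard normal, and all the $\varepsilon_i$ and $\xi_{ij}$ are independent. The $\xi_{ij}$ have a fixed distribution function $\Phi$ with density $\varphi$. We assume that $\varphi$ is bounded, even, nonincreasing on $[0,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Limits are taken as $n\to\infty$ with $n^{-1/3}\le\sigma\to0$, and $a\ll b$ means $a=o(b)$. Define
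$$N=n\sigma,\qquad m_0=\sqrt{n\sigma^3},\qquad L=\log(mn),\qquad B=\sqrt{N\min(L,N)},$$
$$v=\int_{-1}^1\Phi(1-\Phi),\qquad w=2\int_0^1(1-\Phi)^2,\qquad \kappa=-2\int_0^1\log\Phi .$$
For uniform jitter, $v=1/3$, $w=1/6$ and $\kappa=2-2\log 2$.

We identify a function on $[0,1]$ with its vector of values at the $x_i$. Let $(Ds)_k=s_{k+1}-s_k$ and $\mathrm{TV}(s)=\|Ds\|_1$. The shape function of $x$ is $s\in\mathbb R^n$, which includes the intercept. The shape function of copy $j$ is $g_j(z)=\int\mathbf 1\{z>t\}\,d\theta_j(t)$, for a finitely supported signed measure $\theta_j$. Let $\|\theta\|_1$ be the sum of the total variations of the $g_j$. The FAST objective is
$$F(s,\theta)=\tfrac12\|y-\hat y\|^2+\lambda P,\qquad \hat y_i=s_i+\sum_jg_j(z_{ij}),\qquad P=\mathrm{TV}(s)+\|\theta\|_1. \tag{1}$$

### 2.2 Blurred-Step Reformulation

A step of $x$ at $t$ is the vector $H_t=(\mathbf 1\{x_i>t\})_i$. A step of copy $j$ is a blurred step plus a centered random vector:
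$$(\mathbf 1\{z_{ij}>t\})_i=K_t+W_{jt},\qquad K_t=\big(\Phi((x_i-t)/\sigma)\big)_i .$$
We have $\mathrm{TV}(K_t)\le1$. The entries of $W_{jt}$ lie in $[-1,1]$ and vanish outside the at most $3N$ rows with $|x_i-t|\le\sigma$. Write $K\theta=\sum_j\int K_t\,d\theta_j$ and $W\theta=\sum_j\int W_{jt}\,d\theta_j$. Then $\hat y=u+W\theta$, where $u=s+K\theta$ satisfies $\mathrm{TV}(u)\le P$.

Let $f^\lambda$ minimize $\frac12\|f-u\|^2+\lambda\mathrm{TV}(u)$ over $u\in\mathbb R^n$. This is the fit without noise or copies. Put $r=f-f^\lambda$ and $R_k=\sum_{i>k}r_i$. The optimality conditions are $R_0=0$, $|R_k|\le\lambda$, and $R_k=\lambda\,\mathrm{sign}(Df^\lambda)_k$ wherever $(Df^\lambda)_k\neq0$. Hence $\langle r,u\rangle\le\lambda \mathrm{TV}(u)$ for all $u$, with equality at $f^\lambda$. Setting $h=u-f^\lambda$ and expanding the square gives
$$\mathcal E:=F(s,\theta)-F(f^\lambda,0)=\tfrac12\|h+W\theta\|^2-\langle\varepsilon,h\rangle-\langle\varepsilon+r,W\theta\rangle+S, \tag{2}$$
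where
$$S=\lambda P-\langle r,u\rangle=\lambda\big(P-\mathrm{TV}(f^\lambda)\big)-\langle r,h\rangle\ \ge\ \lambda\big(P-\mathrm{TV}(u)\big)\ \ge\ 0. \tag{3}$$

**Proposition 1.** *For every $f$, $m$ and $\lambda>0$, the unique minimizer of the population objective $\mathbb EF$ is $s=f^\lambda$, $\theta=0$.*

The reason is that blurring cannot increase total variation (Appendix A.1). All the masking below is therefore a sampling effect.

## 3 Masking Thresholds

Fix a signal $f=f_0+J$. Here $f_0$ is continuous and piecewise $C^1$ on $[0,1]$, and $J(x)=\sum_{a\in\mathcal J}\Delta_a\mathbf 1\{x>a\}$ for a finite set $\mathcal J\subset(0,1)$ and nonzero $\Delta_a$. We call $f_0$ the trend and $J$ the jump part. Put $V_0=\int_0^1|f_0'|$ and $V=V_0+\sum_a|\Delta_a|$. We assume
$$B\ll\lambda\ll n. \tag{4}$$
Since $B\le N$, any $\lambda$ with $N\ll\lambda\ll n$ satisfies (4) for all $m$.

**Proposition 2.** *Assume (4) and fix $\gamma>0$. With probability tending to one, every minimizer of (1) satisfies $n^{-1}\|\hat y-f\|^2=o(1)$ and the following.*

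*(a) If $\log m=o(N)$, then for each $a\in\mathcal J$ there are points $x_i\le a<x_{i'}$, both within $o(\sigma)$ of $a$, with $s_{i'}-s_i=\Delta_a+o(1)$.*

*(b) If $m\sqrt{\log n}=o(m_0)$, then $\|\theta\|_1=o(1)$ and $n^{-1}\|s-f\|^2=o(1)$.*

*(c) If $m\ge n^\gamma m_0$ and $\log m=o(N)$, then $\|\theta\|_1=V_0+o(1)$ and $\mathrm{TV}(s)=\sum_a|\Delta_a|+o(1)$. Outside windows of width $o(\sigma)$ around the jumps, $s-J$ is uniformly within $o(1)$ of a constant.*

*(d) If $\log m\ge(\kappa+\gamma)N$, then $s$ is constant.*

We prove this proposition in Appendix B.

### 3.1 Discussion

The following heuristic explains the two scales. Among many copies, some have a $W_{jt}$ that happens to align with the errors. Using them gains about $\sqrt N$ per unit of total variation, up to logarithms, which acts as a discount on the penalty. Moving a unit trend to $m$ copies adds about $n\sigma^2/m$ to the loss. The two effects balance at $m=m_0$.

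A jump has an extra cost that averaging over copies cannot remove. A blurred step misses a unit jump by about $N$ in squared error. The discount is at most about $\sqrt{N\log m}$, and it covers this cost only when $\log m$ is of order $N$.

Proposition 2 supports the suggestion in [8] that FAST protects discontinuities. The protection holds for every minimizer, so it comes from the objective and does not depend on greedy block selection. It does not extend to the rest of the plot. In regime (c), a sensitive attribute with a strong smooth effect and no jump appears to have no effect at all.

## 4 Weak Discontinuities

We next find the smallest jump that survives. Define
$$\Delta_*=\frac{\sqrt{2v}}{w}\sqrt{\frac{\log m}{n\sigma}},$$
which equals $\sqrt{24\log m/(n\sigma)}$ for uniform jitter. We assume, for some fixed $\gamma>0$, that
$$m\ge n^\gamma,\qquad \log(1/\sigma)\ll\log m\ll N,\qquad \sqrt n+B\ll\lambda\ll n\Delta_* . \tag{5}$$
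The range for $\lambda$ is never empty, since $n\Delta_*\asymp B/\sigma\asymp\sqrt{n\log m/\sigma}$.

**Proposition 3.** *Assume (5). Let $f=\Delta\mathbf 1\{x>a\}$, where $a\in(0,1)$ is fixed and $\Delta/\Delta_*$ converges to a positive finite limit. There is a window of width $o(\sigma)$ around $a$ such that, with probability tending to one, every minimizer of (1) satisfies*
$$\text{increase of } s \text{ across the window}=(\Delta-\Delta_*)_++o(\Delta_*),$$
$$\mathrm{TV}(s)=(\Delta-\Delta_*)_++o(\Delta_*),\qquad \|\theta\|_1=\min(\Delta,\Delta_*)+o(\Delta_*).$$
*With the same $\lambda$ and the copies removed, the increase is $\Delta+o(\Delta_*)$.*

The proof is in Appendix C. The level $\Delta_*$ does not depend on $\lambda$, so tuning within the range (5) cannot undo this shrinkage.

## 5 Feature-Sparse FAST

Group $\ell_0$-FAST [8] charges for each feature that it uses. We consider its objective with a free intercept: we add $\lambda_s$ to (1) for each nonconstant shape function.

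**Proposition 4.** *Let $f$ be as in §3, with at least one jump. Assume (4), $\log m=o(N)$ and $B\ll\lambda_s\ll n$. With probability tending to one, every global minimizer of the group $\ell_0$ objective has $\theta=0$ and $n^{-1}\|s-f\|^2=o(1)$.*

The proof is in Appendix D. The loss of the trend in regime (c) is thus avoidable for such signals. The statement concerns global minimizers, and we make no claim about the local search used in [8] to approximate them.

**Conclusion:** In our model, polynomially many noisy copies hide a trend from FAST, while exponentially many are needed to hide a jump of fixed size. The first threshold is determined up to a factor $n^{o(1)}$ in $m$, and the second up to a constant factor in $\log m$. We have not treated additional true features, dependent or unbounded jitter, cross-validated tuning, or EBMs.

## References

1. A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.* 17, 1989.
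2. A. Chambolle and P.-L. Lions. Image recovery via total variation minimization and related problems. *Numer. Math.* 76, 1997.
3. C.-H. Chang, S. Tan, B. Lengerich, A. Goldenberg and R. Caruana. How interpretable and trustworthy are GAMs? *KDD*, 2021.
4. N. Chatterji and P. Long. Foolish crowds support benign overfitting. *JMLR* 23, 2022.
5. A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
6. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
7. J. Friedman, T. Hastie, H. Höfling and R. Tibshirani. Pathwise coordinate optimization. *Ann. Appl. Stat.* 1, 2007.
8. B. Liu and R. Mazumder. FAST: An optimization framework for fast additive segmentation in transparent ML. arXiv:2402.12630, 2024.
9. M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka. The noise collector for sparse recovery in high dimensions. *PNAS* 117, 2020.
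10. H. Nori, S. Jenkins, P. Koch and R. Caruana. InterpretML: A unified framework for machine learning interpretability. arXiv:1909.09223, 2019.
11. F. Ortelli and S. van de Geer. Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49, 2021.
12. A. Petersen, D. Witten and N. Simon. Fused lasso additive model. *J. Comput. Graph. Statist.* 25, 2016.
13. V. Sadhanala and R. J. Tibshirani. Additive models with trend filtering. *Ann. Statist.* 47, 2019.
14. X. Zhang, J. Martinelli and ST John. Challenges in interpretability of additive models. arXiv:2504.10169, 2025.
15. P. Zhao and B. Yu. On model selection consistency of Lasso. *JMLR* 7, 2006.

## Appendix A: Preliminaries

Constants $c,C>0$ may change from line to line and do not depend on $n$. Random bounds hold on events of probability tending to one, uniformly over the $(s,\theta)$ under discussion. We write
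$$t_k=(k+\tfrac12)/n,\qquad G_j(t)=\langle\varepsilon,W_{jt}\rangle,\qquad Q(\theta)=\sum_{i,j}\mathrm{Var}\,g_j(z_{ij}).$$
Note that $N\ge n^{2/3}$ and $\sqrt{N\log n}\le B\le N$.

### A.1 Proof of Proposition 1

For nonrandom $(s,\theta)$, identity (2) gives $\mathbb E\mathcal E=\frac12\|h\|^2+\frac12Q(\theta)+S\ge0$. An atom of some $\theta_j$ in $(x_1-\sigma,x_n+\sigma)$ makes $Q(\theta)>0$. An atom elsewhere has $\mathrm{TV}(K_t)=0$ and makes $S>0$ by (3). So equality forces $\theta=0$, and then $h=0$. ∎

### A.2 The Noiseless Fit

Part (i) of the next lemma is a familiar property of the fused LASSO (compare [7]).

**Lemma 1.** *Let $f$ be as in §3 and let $\lambda=o(n)$.*

*(i) $(Df^\lambda)_k$ lies between $0$ and $(Df)_k$.*

*(ii) $\|r\|^2\le2\lambda V$, $\mathrm{TV}(f^\lambda)\to V$, and $\|r\|_\infty\le\mathrm{TV}(r)\to0$.*

*(iii) Let $I\subset(0,1)$ be a compact interval near which $f$ is $C^1$ with $f'\ne0$. Then $f^\lambda=f$ on $I$ for large $n$.*

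*Proof.* (i) If $(Df^\lambda)_k>0$, then $R_k=\lambda$ is a maximum of $R$. So $r_k\le0\le r_{k+1}$, which gives $(Df)_k\ge(Df^\lambda)_k$. The negative case is symmetric.

(ii) Comparing $f^\lambda$ with $f$ in its objective gives $\|r\|^2\le2\lambda V$. Hence $f^\lambda$, viewed as a step function, converges to $f$ in $L^2[0,1]$. Lower semicontinuity of total variation gives $\liminf\mathrm{TV}(f^\lambda)\ge V$. By (i), $\mathrm{TV}(f^\lambda)+\mathrm{TV}(r)=\mathrm{TV}(f)\le V$. Finally, $r$ sums to zero, so $\|r\|_\infty\le \mathrm{TV}(r)$.

(iii) Say $f'>0$ on a slightly larger interval. Since $\mathrm{TV}(r)\to0$, $f^\lambda$ has an upward step in that interval on each side of $I$. At both steps $R=\lambda$. Suppose that the minimum of $R$ between them is below $\lambda$, and is attained at $k$. Then $(Df^\lambda)_k=0$ by (i) and the optimality conditions. Also $r_k\ge0\ge r_{k+1}$. This gives $(Df)_k\le0$, a contradiction. So $R$ is constant between the two steps, and $r=0$ there. ∎

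### A.3 Concentration

**Lemma 2.** *With probability tending to one, the following hold for all $j,j',t,t'$ and all $h\in\mathbb R^n$.*

*(i) $|G_j(t)|$, $|\langle H_{t'},W_{jt}\rangle|$ and $|\langle W_{jt},W_{j't'}\rangle-\mathbb E\langle W_{jt},W_{j't'}\rangle|$ are at most $CB$.*

*(ii) If $L=o(N)$, then $|G_j(t)-G_j(t')|=o(B)$ whenever $|t-t'|\le\sigma/\log n$.*

*(iii) $|\langle\varepsilon,h\rangle|\le o(\sqrt B)\|h\|+o(B)\,\mathrm{TV}(h)$.*

*Proof.* If $L>N$, then $B=N$. In that case (i) follows from the support bound on $W_{jt}$, because the sum of $|\varepsilon_i|$ over every run of at most $3N$ rows is at most $CN$.

Now let $L\le N$. Only $t\in[-1,2]$ matters. For thresholds in the grid $\mathbb Z/n$, each quantity in (i) is a sum of at most $3N$ independent centered sub-Gaussian terms. Hoeffding's inequality and a union bound over $O(m^2n^2)$ choices give the bound $C\sqrt{NL}$.

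Moving $t$ within a grid cell changes $(W_{jt})_i$ by at most $Y_i=I_i+\mathbb EI_i$, where $I_i$ indicates that $z_{ij}$ lies in the cell. We have $Y_i\le2$ and $\sum_i\mathbb EY_i\le2$. By convexity, $\mathbb Ee^{(1+|\varepsilon_i|)Y_i}\le1+C\,\mathbb EY_i$. So $\sum_i(1+|\varepsilon_i|)Y_i\le CL\le CB$ for all copies and cells. This proves (i).

For (ii), take grid thresholds with $|t-t'|\le2\sigma/\log n$, and now put $Y=W_{jt}-W_{jt'}$. Then $|Y_i|\le1$ and $\sum_i\mathbb EY_i^2\le2N/\log n$. For $|\alpha|\le1$,
$$\mathbb Ee^{\alpha\varepsilon_iY_i}=\mathbb Ee^{\alpha^2Y_i^2/2}\le1+\alpha^2\mathbb EY_i^2 .$$
Chernoff's bound, a union bound and the rounding estimate above give $C(\sqrt{NL/\log n}+L)=o(B)$.

For (iii), let $\Pi$ average over consecutive blocks of length $b=\lceil N/(\log n)^{1/4}\rceil$. Then $\|\Pi\varepsilon\|^2\le Cn/b\le C\sqrt N(\log n)^{1/4}=o(B)$. The partial sums of $\varepsilon-\Pi\varepsilon$ are Gaussian with variance at most $b$, so they are all at most $C\sqrt{b\log n}=o(B)$ in absolute value. Apply Cauchy–Schwarz to $\langle\Pi\varepsilon,h\rangle$ and summation by parts to the rest. ∎

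Expanding $h$ in the steps $H_{t'}$, part (i) gives
$$|\langle h,W\theta\rangle|\le CB\big(\|h\|_\infty+\mathrm{TV}(h)\big)\|\theta\|_1,\qquad \big|\|W\theta\|^2-Q(\theta)\big|\le CB\|\theta\|_1^2. \tag{6}$$
These bounds hold for all $h$ and $\theta$ at once, so they apply to data-dependent choices.

**Lemma 3.** *Let $1\ll\ell\ll N$ and $\Gamma=\sqrt{2vN\ell}$. Fix $\eta\in(0,1)$. The following hold for large $n$.*

*(i) For every $t$, $\Pr(|G_j(t)|>(1+\eta)\Gamma)\le e^{-(1+\eta)\ell}$.*

*(ii) For $\varepsilon$ in an event of probability tending to one, every $t_k\in[2\sigma,1-2\sigma]$ and both signs,*
$$\Pr\big(\pm G_j(t_k)\ge(1-\eta)\Gamma\mid\varepsilon\big)\ge e^{-(1-\eta)\ell}.$$

*Proof.* Put $p_i=(K_t)_i$. A Riemann sum gives $\sum_ip_i(1-p_i)\le vN+O(1)$, with equality when $t\in[2\sigma,1-2\sigma]$.

(i) We have
$$\mathbb Ee^{\alpha G_j(t)}=\prod_i\mathbb Ee^{\alpha^2(W_{jt})_i^2/2}\le\exp\big((e^{\alpha^2/2}-1)(vN+O(1))\big).$$
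Apply Chernoff's bound with $\alpha=(1+\eta)\Gamma/(vN)\to0$.

(ii) Consider $\sum_i\varepsilon_i^2p_i(1-p_i)$ and $\sum_{|x_i-t|\le\sigma}|\varepsilon_i|^3$. Their centered fourth moments are $O(N^2)$. Each therefore deviates from its mean by more than $N^{0.9}$ with probability $O(N^{-1.6})=o(1/n)$. Exclude these deviations for all $t_k$.

The cumulant generating function of a Bernoulli variable has third derivative at most $1$ in absolute value. Hence
$$\log\mathbb E\big[e^{\alpha G_j(t_k)}\mid\varepsilon\big]=(1+o(1))\alpha^2vN/2+O(|\alpha|^3N).$$
So $X=\pm G_j(t_k)/\sqrt{vN\ell}$ satisfies $\ell^{-1}\log\mathbb E[e^{\beta\ell X}\mid\varepsilon]\to\beta^2/2$ for every real $\beta$. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], this limit implies $\ell^{-1}\log\Pr(X>x\mid\varepsilon)\to-x^2/2$ for every $x>0$. The argument applies along any sequence of admissible $(t_k,\varepsilon)$, so the convergence is uniform. Take $x=\sqrt2(1-\eta)$ and use $(1-\eta)^2<1-\eta$. ∎

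## Appendix B: Proof of Proposition 2

### B.1 Basic Bounds

Suppose that $P\le V+1$. Then $\mathrm{TV}(h)\le C$ and $\|h\|_\infty\le C+\|h\|/\sqrt n$. Insert Lemma 2 and (6) into (2). Since $B^2/n\le B$, we get
$$\mathcal E\ge\tfrac14\|h\|^2+\tfrac12\|W\theta\|^2+S-CB. \tag{7}$$
If also $\mathcal E\le0$, then $\|h\|^2$, $\|W\theta\|^2$ and $S$ are $O(B)$. By (3) and Lemma 1(ii),
$$\lambda\big(P-\mathrm{TV}(f^\lambda)\big)\le S+\|r\|\|h\|=O(B+\sqrt{\lambda B})=o(\lambda).$$
So $P\le V+o(1)$. The set $\{\mathcal E\le0\}$ is convex and contains $(f^\lambda,0)$, and $P$ is continuous along segments. This set therefore has no point with $P>V+1$. We conclude that **every point with $\mathcal E\le0$**, and in particular every minimizer, satisfies
$$P\le V+o(1),\qquad \|h\|_\infty\le C,\qquad \|h\|^2+\|W\theta\|^2+S+Q(\theta)\le CB. \tag{8}$$
Since $\hat y-f=h+W\theta-r$, this gives $\|\hat y-f\|^2=O(B+\lambda)=o(n)$ and $\|\hat y-f\|_\infty\le C$.

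We also need a lower bound on $Q$. For $\delta\le1/4$, cut $[0,1]$ into $M=\lceil1/(\delta\sigma)\rceil$ equal cells. For $1\le l<M$, define
$$\Lambda_l(t)=(1-|Mt-l|)_+,\qquad b_{jl}=\int\Lambda_l\,d\theta_j .$$
Then $b_{jl}$ is the difference between the averages of $g_j$ on the two cells that meet at $l/M$. Also $\sum_{j,l}|b_{jl}|\le\|\theta\|_1$.

At least $N/5$ rows lie within $\sigma/4$ of $l/M$. For each of them, the density of $z_{ij}$ is at least $\varphi(1/2)/\sigma$ on both cells. Write $\mathrm{Var}\,g(Z)=\frac12\mathbb E(g(Z)-g(Z'))^2$ with $Z'$ an independent copy of $Z$. Restrict this expectation to pairs of adjacent cells and apply Jensen's inequality on each pair. This gives $Q(\theta)\ge c\delta^2N\sum_{j,l}b_{jl}^2$. By (8),
$$\sum_{j,l}b_{jl}^2\le\frac{CB}{\delta^2N}. \tag{9}$$

### B.2 Part (a)

Here $B=o(N)$. Put $q=\lceil\sqrt{BN}\rceil$, so that $B\ll q\ll N$. By (8), the $q$ rows on each side of $a$ include a row where $|h|\le\sqrt{CB/q}=o(1)$. Call these two rows $i$ and $i'$.

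We have $s=f-r+h-K\theta$. Between rows $i$ and $i'$, $f$ changes by $\Delta_a+o(1)$, and $r$ and $h$ change by $o(1)$. Since $\varphi$ is bounded, $K\theta$ changes by $O(q/N)=o(1)$. This proves (a) for every point with $\mathcal E\le0$.

### B.3 Part (b)

Here $L\asymp\log n$. With $\delta=1/4$, Cauchy–Schwarz and (9) give
$$\sum_{j,l}|b_{jl}|\le C\sqrt{\frac{mB}{\sigma N}}=C\sqrt{\frac{m\sqrt L}{m_0}}=o(1).$$
So all cell averages of $g=\sum_jg_j$ are within $o(1)$ of one constant.

The value $(K\theta)_i=\mathbb Eg(x_i+\sigma\xi)$ differs from the average of $g$ on the cell containing $x_i$ by at most $\sum_j|\theta_j|([x_i-\sigma,x_i+\sigma])$. The mean of this bound over $i$ is $O(\sigma)$. Therefore $s=f-r+h-K\theta$ converges to $f$ in $L^1$, up to an additive constant.

Lower semicontinuity gives $\mathrm{TV}(s)\ge V-o(1)$, and (8) then gives $\|\theta\|_1=o(1)$. Hence $\|K\theta\|_\infty=o(1)$ and $n^{-1}\|s-f\|^2=o(1)$.

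### B.4 Part (c)

Put $\ell=\log(m/m_0)$ and $\Gamma=\sqrt{2vN\ell}$. Since $\gamma\log n\le\ell\le L\le\ell+2\log n$, we have $\Gamma\asymp B$. Fix $\eta\in(0,1)$. We show that a minimizer gains at most about $\Gamma$ per unit of $\|\theta\|_1$. We then build a competitor that gains about $\Gamma$ per unit on almost the whole trend.

**Step 1: the gain of a minimizer.** Take $\delta=1/\log n$. A threshold $t\notin[1/M,1-1/M]$ has $\mathrm{TV}(K_t)\le\Phi(\delta)\le3/4$. By (3) and (8), such thresholds carry total mass $O(B/\lambda)=o(1)$.

On $[1/M,1-1/M]$, Lemma 2(ii) shows that $G_j$ is within $o(B)$ of $\sum_lG_j(l/M)\Lambda_l$. Elsewhere both functions are $O(B)$. Thus
$$\langle\varepsilon,W\theta\rangle=\sum_{j,l}G_j(l/M)\,b_{jl}+o(B).$$
Let $\mathcal X$ be the set of pairs $(j,l)$ with $|G_j(l/M)|>(1+\eta)\Gamma$. By Lemma 3(i),
$$\mathbb E|\mathcal X|\le m_0Me^{-\eta\ell}\le2\sqrt Ne^{-\eta\ell}\log n .$$
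By Markov's inequality, $|\mathcal X|\le\sqrt Ne^{-\eta\ell/2}$ with probability tending to one. Then (9) gives
$$\Big(\sum_{\mathcal X}|b_{jl}|\Big)^2\le C\sqrt L\,e^{-\eta\ell/2}\log^2n=o(1).$$
So the pairs in $\mathcal X$ contribute $o(B)$, and the others contribute at most $(1+\eta)\Gamma\|\theta\|_1$.

Also $\langle\varepsilon,h\rangle=o(B)$ by Lemma 2(iii) and (8), and $\langle r,W\theta\rangle=o(B)$ by (6) and Lemma 1(ii). Identity (2) now gives
$$\mathcal E(s,\theta)\ge-(1+\eta)\Gamma\|\theta\|_1-o(B). \tag{10}$$

**Step 2: a competitor.** Choose finitely many disjoint intervals $I_\nu$ as in Lemma 1(iii), and numbers $c_\nu\ne0$, such that
$$f'/c_\nu\ge1\text{ on }I_\nu,\qquad \sum_\nu|c_\nu||I_\nu|\ge V_0-\eta .$$
Lower Riemann sums for $|f_0'|$ provide such a choice. Call $t_k$ *active* in $I_\nu$ if $[t_k-2\sigma,t_k+2\sigma]\subset I_\nu$.

Split the copies into $q=\lceil m_0\rceil$ groups, each of size at least $e^\ell/4$. For each active $t_k$ and each group, choose a copy $j$ in the group with
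$$\mathrm{sign}(c_\nu)\,G_j(t_k)\ge(1-\eta)\Gamma .$$
The copies are independent given $\varepsilon$. By Lemma 3(ii), the conditional probability that some choice is impossible is at most $nq\exp(-e^{\eta\ell}/4)\to0$. Give each chosen step the coefficient $c_\nu/(nq)$, and call the result $\theta^\circ$. Then
$$V_0-2\eta\le\|\theta^\circ\|_1\le V_0,\qquad\langle\varepsilon,W\theta^\circ\rangle\ge(1-\eta)\Gamma\|\theta^\circ\|_1 .$$

Put $s^\circ=f^\lambda-K\theta^\circ$, so that $h=0$. For each $i$, the sum $\sum_k(DK_{t_k})_i$ telescopes and is at most $1$. Hence the increments of $K\theta^\circ$ lie between $0$ and $c_\nu/n$ in $I_\nu$, and vanish outside these intervals. By Lemma 1(iii), the increments of $f^\lambda$ in $I_\nu$ have the sign of $c_\nu$ and size at least $|c_\nu|/n$. It follows that $\mathrm{TV}(s^\circ)=\mathrm{TV}(f^\lambda)-\|\theta^\circ\|_1$, and so $S=0$.

It remains to bound $\|W\theta^\circ\|^2$. Two chosen vectors $W_{jt}$ are orthogonal unless their thresholds are within $2\sigma$. The remaining pairs have total weight $O(\sigma)$, of which a fraction $1/q$ comes from pairs in the same group. A pair in the same group has inner product at most $3N$. A pair in different groups has inner product $O(B)$ by Lemma 2(i). Thus
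$$\|W\theta^\circ\|^2=O(\sigma B+\sigma N/q)=O(\sigma B+\sqrt N)=o(B).$$
As before $\langle r,W\theta^\circ\rangle=o(B)$, so
$$\mathcal E(s^\circ,\theta^\circ)\le-(1-\eta)\Gamma(V_0-2\eta)+o(B). \tag{11}$$

**Step 3: comparison.** Compare (10) with (11) and let $\eta\to0$. Every minimizer has $\|\theta\|_1\ge V_0-o(1)$. By (8), $\mathrm{TV}(s)\le\sum_a|\Delta_a|+o(1)$.

By part (a), $s$ changes by $\Delta_a+o(1)$ across a window of width $o(\sigma)$ at each jump. These windows use all but $o(1)$ of the available variation. So $s$ has variation $o(1)$ outside them, and all the claims in (c) follow.

### B.5 Part (d)

Fix $1\le k<n$ and a row $i$ with $|x_i-t_k|\le\sigma/2$. Let $A_{ki}$ be $H_{t_k}$ with entry $i$ flipped. The step of a given copy at $t_k$ equals $A_{ki}$ with probability at least
$$\big(1-\Phi(\tfrac12)\big)\prod_{d\ge1}\Phi\big((d-\tfrac12)/N\big)^2\ge ce^{-\kappa N}.$$
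The last inequality compares the sum of the decreasing function $-\log\Phi$ with its integral. Since $me^{-\kappa N}\ge e^{\gamma N}$, with probability tending to one every $A_{ki}$ is a step of some copy.

By B.1, $\|\hat y-f\|_\infty\le C$ for a nonrandom $C$. With probability tending to one, every run of $\lfloor N/3\rfloor$ rows contains an error above $C$ and an error below $-C$. Every such run therefore contains residuals $y_i-\hat y_i$ of both signs.

Suppose that $(Ds)_k\ne0$. On at least one side of $t_k$, such a run lies within $\sigma/2$ of $t_k$. For a row $i$ in this run, transfer a small part of the coefficient of $H_{t_k}$ to the copy step $A_{ki}$. The penalty does not increase. Only $\hat y_i$ changes, in a direction fixed by the side and by the sign of $(Ds)_k$. Choosing a row whose residual has that sign decreases the loss, which contradicts optimality. So $s$ is constant. ∎

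## Appendix C: Proof of Proposition 3

Put $\ell=\log m$, $\Gamma=\sqrt{2vN\ell}\asymp B$ and
$$T=\Gamma\Delta_*=wN\Delta_*^2\asymp\log m .$$
We determine the objective up to $o(T)$.

Let $x_{k_0}\le a<x_{k_0+1}$ and $H=H_{t_{k_0}}$. The optimality conditions for $f^\lambda$ hold with $r_i=-\lambda/k_0$ for $i\le k_0$ and $r_i=\lambda/(n-k_0)$ for $i>k_0$. So $0\le R_k\le\lambda$, and $f^\lambda$ is a single step of height $\Delta'=\Delta-o(\Delta_*)$.

### C.1 Noise Bounds

Suppose that $P\le2\Delta$. By (6),
$$|\langle h,W\theta\rangle|\le o(T)+o(\sqrt T)\|h\|,\qquad \langle r,W\theta\rangle=o(T).$$
A grid of mesh $\sigma/\log n$ on $[-1,2]$ has $m^{o(1)}$ points, by (5). Lemma 3(i), a union bound and Lemma 2(ii) therefore give $\sup_{j,t}|G_j(t)|\le(1+o(1))\Gamma$.

We bound $\langle\varepsilon,h\rangle$ with a weight function, in the spirit of [5, 11]. Let $\Pi$ project onto the span of $\mathbf 1$ and $H$, and put $Z_k=\sum_{i>k}(\varepsilon-\Pi\varepsilon)_i$. On each side of $k_0$ this is a Gaussian bridge, and it vanishes at $0$, $k_0$ and $n$. Let $d(k)$ be the distance from $k$ to these three points, and put $\zeta(d)=\max_{d(k)\le d}|Z_k|$. Doob's inequality gives $\mathbb E\zeta(d)^2\le Cd$.

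Fix a Lipschitz function $\psi\ge0$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. Define
$$\omega_k=\sum_{d\in\{N,2N,4N,\dots\},\ d\le n}\zeta(2d)\,\psi\big(d(k)/d\big).$$
Then $|Z_k|\le\zeta(N)+\omega_k$, and $\omega$ vanishes at $0$, $k_0$ and $n$. The summand indexed by $d$ has $O(d)$ nonzero increments, each of size $O(\zeta(2d)/d)$. Boundedly many summands overlap at any $k$. Hence
$$\mathbb E\|D\omega\|^2=O(\log(1/\sigma)),\qquad\|\omega\|_\infty=O_P(\sqrt n).$$

The vectors $Dh$ and $Du$ agree except at $k_0$. Summation by parts and the identity $|x|=x+2x_-$ give
$$|\langle\varepsilon-\Pi\varepsilon,h\rangle|\le\zeta(N)P+\sum_k\omega_k|(Du)_k|\le\zeta(N)P+\|D\omega\|\|h\|+2\|\omega\|_\infty\sum_k\big((Du)_k\big)_- .$$
Since $0\le R_k\le\lambda$, the last sum is at most $S/\lambda$. Also $\|\Pi\varepsilon\|=O_P(1)$ and $\zeta(N)P=O_P(\sqrt T)$. By (5),
$$|\langle\varepsilon,h\rangle|\le o(T)+o(\sqrt T)\|h\|+o(1)S .$$
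Inserting these bounds into (2) gives
$$\mathcal E\ge\big(\tfrac12-o(1)\big)\|h\|^2+(1-o(1))S-\Gamma\|\theta\|_1-o(T). \tag{12}$$

If also $\mathcal E\le0$, then $\|h\|^2$ and $S$ are $O(T)$. Since $\|r\|=O(\lambda/\sqrt n)$, identity (3) gives
$$|P-\Delta'|=O\big(T/\lambda+\sqrt{T/n}\big)=o(\Delta_*). \tag{13}$$
The convexity argument of B.1 removes the restriction $P\le2\Delta$. So (12) and (13) hold whenever $\mathcal E\le0$. The downward steps of $s$ then have total size at most $S/\lambda=o(\Delta_*)$, again because $R_k\ge0$.

### C.2 The Cost of Blurring

Put $\rho=H-K_{t_{k_0}}$. This vector is antisymmetric about $t_{k_0}$ and sums to zero, and $\|\rho\|^2=wN+O(1)$. The function $U(t)=\langle\rho,H_t\rangle$ is nonnegative. Apart from its values at its discontinuities, it is symmetric and unimodal about $t_{k_0}$. Writing $U_k=U(t_k)$, we have
$$U_{k_0}=O(N),\qquad U_{k_0}-U_k\ge c\min(|k-k_0|,N). \tag{14}$$
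The convolution of two symmetric unimodal functions is largest at its center. Therefore
$$0\le\langle\rho,K_t\rangle=\mathbb EU(t-\sigma\xi)\le\langle\rho,K_{t_{k_0}}\rangle=U_{k_0}-\|\rho\|^2 .$$

For a minimizer, put
$$b=\|\theta\|_1,\qquad\mu=\|\rho\|^{-2}\sum_k(U_{k_0}-U_k)|(Ds)_k| .$$
Both are nonnegative and $O(\Delta_*)$. Then
$$\langle\rho,h\rangle\le\sum_kU_k|(Ds)_k|+b\big(U_{k_0}-\|\rho\|^2\big)-\Delta'U_{k_0}=(P-\Delta')U_{k_0}-\|\rho\|^2(b+\mu).$$
By (13) and Cauchy–Schwarz, $\|h\|^2\ge wN(b+\mu)^2-o(T)$. Then (12) gives
$$\mathcal E\ge wN\big[\tfrac12(b+\mu)^2-\Delta_*b\big]-o(T). \tag{15}$$

### C.3 Matching the Bound

Put $b^\circ=\min(\Delta',\Delta_*)$. Split the copies into $q=\lceil\log n\rceil$ groups of nearly equal size. By Lemma 3(ii), each group contains a copy with $G_j(t_{k_0})\ge(1-o(1))\Gamma$. Give each of these $q$ steps the coefficient $b^\circ/q$, and put $s^\circ=f^\lambda-b^\circ H$.

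For this competitor, $h=-b^\circ\rho$ and $P=\Delta'$. Moreover,
$$S=b^\circ\langle r,\rho\rangle=O(\Delta_*N\lambda/n),\qquad\langle\varepsilon,h\rangle=O_P(\sqrt T),\qquad\|W\theta^\circ\|^2=O\big(\Delta_*^2(N/q+B)\big).$$
All three are $o(T)$, and so are the cross terms bounded in C.1. Hence
$$\mathcal E(s^\circ,\theta^\circ)\le wN\big[\tfrac12(b^\circ)^2-\Delta_*b^\circ\big]+o(T).$$
Comparing with (15), and using $b\mu\ge0$, we get
$$(b-\Delta_*)^2+\mu^2\le(b^\circ-\Delta_*)^2+o(\Delta_*^2).$$
By (13), $0\le b\le\Delta'+o(\Delta_*)$, and $b^\circ$ is the projection of $\Delta_*$ onto $[0,\Delta']$. Thus $b=b^\circ+o(\Delta_*)$ and $\mu=o(\Delta_*)$. It follows that
$$\mathrm{TV}(s)=P-b=(\Delta-\Delta_*)_++o(\Delta_*).$$

For $\alpha\in(0,1)$, (14) shows that the steps of $s$ more than $\alpha N$ rows from $k_0$ have total size at most $C\mu/\alpha$. Let $\alpha\to0$ slowly enough that this is $o(\Delta_*)$. The downward steps also total $o(\Delta_*)$, so the increase of $s$ across the window is $\mathrm{TV}(s)-o(\Delta_*)$.

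Without copies, the minimizer has $b=0$ and $\mathcal E\le0$. Then (13) and (15) give $\mathrm{TV}(s)=\Delta+o(\Delta_*)$ and $\mu=o(\Delta_*)$, and the same conclusion about the window follows. ∎

## Appendix D: Proof of Proposition 4

By B.1, $\mathcal E\ge-CB$ everywhere. We compare each model with $(f^\lambda,0)$, which has $\mathcal E=0$ and uses one feature.

A model with two or more features is worse, because $\lambda_s\gg B$. A constant model has $\|h\|^2\ge cn$, so (7) gives $\mathcal E\ge cn\gg\lambda_s$, and it is also worse.

A global minimizer therefore uses exactly one feature and has $\mathcal E\le0$. By B.2, its shape function $s$ is nonconstant. So the feature is $x$, and $\theta=0$. Finally, (8) gives $\|s-f\|^2=\|h-r\|^2=o(n)$. ∎
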